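\documentclass[12pt, a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{indentfirst}

\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\sgn}{Sgn}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\median}{median}
\DeclareMathOperator{\spec}{spec}
\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\Pe}{\Phi_{\mathrm{eig}}}
\newcommand{\Pc}{\Phi_{\mathrm{cd}}}
\newcommand{\Pl}{\Phi_{\mathrm{loc}}}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}
\title{The $1$-Laplacian and Multi-way Cheeger Constants:\\
Sharp Bounds for Eigenvalues and Cell Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
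\maketitle

\begin{abstract}
This paper locates the eigenvalues of the $1$-Laplacian of a connected graph by means of its multi-way Cheeger constants $h_k$. Every $h_k$ is an eigenvalue, and every eigenvalue is within a factor $3$ of some $h_k$. For the values at which the cell descent (CD) methods of Chang, Shao and Zhang stop, the factor is $1+\sqrt2$. Both constants are optimal. More precisely, for each $k\ge2$ we find all pairs $(\mu/h_k,\,h_{k+1}/h_k)$ that occur when $\mu\in(h_k,h_{k+1})$ is an eigenvalue, a stopping value of CD, or a local minimum value on the feasible set. This gives the exact worst-case approximation ratio $(\Gamma+1)/(\Gamma-3)$ of the CD methods when $\Gamma=h_3/h_2>3+2\sqrt2$ and the initial value is below an explicit threshold, which is also optimal.
\end{abstract}

\section{Introduction}

Dividing a graph into weakly linked parts is a basic task in clustering, and the Cheeger constants measure how well it can be done. Throughout, $G=(V,E)$ is a connected simple graph with $n\ge2$ vertices of degrees $d_1,\dots,d_n$. For $S\subset V$, write $\partial S$ for the set of edges joining $S$ to its complement $S^c$, and put $\vol(S)=\sum_{i\in S}d_i$. The {\sl $k$-way Cheeger constant} is
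\[
h_k=\min_{S_1,\dots,S_k}\ \max_{1\le i\le k}\frac{|\partial S_i|}{\vol(S_i)},
\]
where $S_1,\dots,S_k$ are nonempty and pairwise disjoint. Thus $0=h_1<h_2\le\dots\le h_n=1$, and $h_2$ is the usual Cheeger constant $h(G)$. The eigenvalues of the linear Laplacian determine $h_k$ up to a square root and a factor depending on $k$ \cite{LOT,Li}.

For the $1$-Laplacian $\Delta_1$ there is no loss at $k=2$, since its least positive eigenvalue equals $h(G)$ \cite{HB,Chang}. The inverse power (IP) method \cite{HB}, the steepest descent (SD) method \cite{BLUB} and the cell descent methods CD1 and CD2 of Chang, Shao and Zhang \cite{CSZ} all aim at this eigenvalue. However, the convergence theorem of \cite{CSZ} places the limit only at some eigenvalue between $h(G)$ and the initial value. To see how far that statement can be improved, one has to know where the other eigenvalues lie.

Two remarks in \cite{CSZ} bear on this. The authors ask whether the minimax values $c_k$ exhaust the spectrum, and their appendix exhibits an eigenvector that is not a Clarke critical point. The question has a negative answer \cite{CSZ2}, and an eigenvalue can already occur between $c_2$ and $c_3$ \cite{Zhang}. It is also known that $c_k\le h_k$ \cite{CSZ2}, with equality on trees \cite{DPT}, and that an eigenvector with $m$ nodal domains has eigenvalue at least $h_m$ \cite{CSZ2,TH}; see the survey \cite{DTZ}. We know of no earlier universal bound on the ratio between an arbitrary eigenvalue and the nearest Cheeger constant or critical value.

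In this paper we prove that
\begin{equation}\label{eq:sandwich}
\{h_1,\dots,h_n\}\ \subset\ \spec(\Delta_1)\ \subset\ \bigcup_{k=1}^n\,[\,h_k/3,\ 3h_k\,],
\end{equation}
and that $3$ cannot be lowered. The second inclusion comes from a complete description of what can happen between consecutive Cheeger constants. Let $k\ge2$ and $h_k<\mu<h_{k+1}$, and put $r=\mu/h_k$ and $\Gamma=h_{k+1}/h_k$. Then the bounds in Table~\ref{tab:main} hold. Conversely, for every $k\ge2$ and each row, every rational pair $1<r<\Gamma$ satisfying the bound occurs in a connected simple graph.

\begin{table}[ht]
\centering
\caption{\small The exact constraints on a value $\mu=rh_k$ in a gap of ratio $\Gamma$. The last column is the optimal factor between $\mu$ and the nearest Cheeger constant.}
\label{tab:main}
\smallskip
\renewcommand{\arraystretch}{2.1}
\begin{tabular}{l|l|c}
\hline
$\mu$ is & Constraint & Factor\\
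\hline
an eigenvalue & $\Gamma\le\Pe(r):=\dfrac{r(r+3)}{r-1}$ & $3$\\
a stopping value of CD & $\Gamma\le\Pc(r):=\dfrac{\max\{r(r+1),\,3r+1\}}{r-1}$ & $1+\sqrt2$\\
a local minimum value & $\Gamma\le\Pl(r):=\dfrac{r(r+1)}{r-1}$ & $1+\sqrt2$\\[4pt]
\hline
\end{tabular}
\end{table}

The case $k=2$ concerns the Cheeger cut. If $\Gamma=h_3/h_2>3+2\sqrt2$ and the initial value is below an explicit threshold of size $(\Gamma-2+O(1/\Gamma))h(G)$, then the worst-case approximation ratio of CD1 and CD2 is exactly $(\Gamma+1)/(\Gamma-3)$. Other rules for choosing the next cell are proposed in \cite{CSZ} as future work. We show that, under the same hypotheses, a rule that moves only to neighbouring cells cannot do better than $1+2/\Gamma+O(1/\Gamma^2)$. For $\Gamma<3+2\sqrt2$, such a rule can be trapped at any rational multiple of $h_2$ in $(h_2,h_3)$. Finally, every eigenvalue is within a factor $3$ of a Clarke critical value, and this constant is optimal too.

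Our tools are classical. Uncrossing disjoint cuts by posimodularity is standard in min-max partitioning \cite{ST}, and cut improvement is also an ingredient of \cite{Li}. For a binary vector, the cut inequalities that describe a stopping point of CD are the fixed point condition for the flow improvement algorithm of Andersen and Lang \cite{AL}, whose guarantee is in terms of the overlap with a better cut. Gaps in the sequence $h_k$ were used in \cite{OT} to partition a graph into expanders, and gaps in the linear spectrum were used in \cite{KLLOT} to analyse spectral partitioning.

The remaining sections are arranged as follows. After fixing notations, we locate the spectrum in Section~\ref{sec:theory}. Section~\ref{sec:alg} treats cell descent and local minimizers. The graphs that prove sharpness are constructed in Section~\ref{sec:ex}, and Section~\ref{sec:con} discusses what is left open. The example on Clarke critical values is in Appendix~A.

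\subsection{Notations and definitions}

We mostly keep the notations of \cite{CSZ}.
\begin{itemize}
\item Let $D=\mathrm{diag}(d_1,\dots,d_n)$ and $\delta=\vol(V)$. For $\vec x\in\mathbb R^n$, put
\[
I(\vec x)=\sum_{\{i,j\}\in E}|x_i-x_j|,\qquad
\|\vec x\|_{1,d}=\sum_i d_i|x_i|,\qquad
F(\vec x)=\frac{I(\vec x)}{\|\vec x\|_{1,d}}.
\]
The sets on which $\vec x$ is positive, zero and negative are $D_+,D_0,D_-$. Their volumes are $\delta_+,\delta_0,\delta_-$.
\item The interval $\median(\vec x)$ consists of the numbers $\alpha$ for which $\{i:x_i>\alpha\}$ and $\{i:x_i<\alpha\}$ both have volume at most $\delta/2$. Let
\[
X=\{\vec x:\|\vec x\|_{1,d}=1\},\qquad \pi=\{\vec x\in X:0\in\median(\vec x)\}.
\]
A {\sl cell} is the set of points of $X$ with a given sign pattern. The feasible set $\pi$ is a union of cells, and $\min_\pi I=h(G)$ \cite{Chang,CSZ}.
\item $\sgn(t)$ is $\{\sign(t)\}$ for $t\ne0$ and $[-1,1]$ for $t=0$. It acts on vectors coordinatewise.
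\item For $\vec s\in\mathbb R^n$ and $T\subset V$, put $s(T)=\sum_{i\in T}d_is_i$. The {\sl ratio} of a nonempty set $T$ is $|\partial T|/\vol(T)$, and $\sd$ denotes symmetric difference.
\item The cut function is submodular and posimodular:
\begin{align}
|\partial(S\cap T)|+|\partial(S\cup T)|&\le|\partial S|+|\partial T|,\label{eq:sub}\\
|\partial(S\setminus T)|+|\partial(T\setminus S)|&\le|\partial S|+|\partial T|.\label{eq:posi}
\end{align}
\end{itemize}

\begin{defn}
The $1$-Laplacian $\Delta_1\vec x$ is the subdifferential of $I$ at $\vec x$. It consists of the vectors $(\sum_{j\sim i}z_{ij})_i$ with $z_{ij}=-z_{ji}\in\sgn(x_i-x_j)$. A pair $(\mu,\vec x)\in\mathbb R\times X$ is an {\sl eigenpair} if $\mu D\vec s\in\Delta_1\vec x$ for some $\vec s\in\sgn(\vec x)$. In that case $\mu=I(\vec x)\in[0,1]$. The set of eigenvalues is $\spec(\Delta_1)$.
\end{defn}

\begin{defn}
Let $\mu>0$. A vector $\vec s\in[-1,1]^n$ is a {\sl $\mu$-certificate} if
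\begin{equation}\label{eq:cert}
\mu\,|s(T)|\le|\partial T|\qquad\text{for all }T\subset V.
\end{equation}
A set $T$ is {\sl tight} for $\vec s$ if $\mu\,s(T)=|\partial T|$. A nonempty set $A$ is an {\sl eigenset} for $\mu$ if $|\partial A|=\mu\vol(A)$ and some $\mu$-certificate equals $1$ on $A$.
\end{defn}

Taking $T=V$ in \eqref{eq:cert} gives $s(V)=0$. Hence an eigenset satisfies $\vol(A)\le\vol(A^c)$.

\begin{defn}\label{def:stat}
For $\vec x\in\pi$, let $\vec s^{\vec x}$ be equal to $\pm1$ on $D_\pm$ and to $(\delta_--\delta_+)/\delta_0$ on $D_0$. We call $\vec x$ {\sl stationary} if $\vec s^{\vec x}$ is an $I(\vec x)$-certificate.
\end{defn}

Note that $\vec s^{\vec x}\in\sgn(\vec x)$ and $s^{\vec x}(V)=0$. The vector $\vec v=D\vec s^{\vec x}$ is the subgradient prescribed in Algorithm~1 of \cite{CSZ}. (The formula printed there omits the factor $d_i$ on $D_0$, which its requirement $(\vec v,\vec 1)=0$ needs.)

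\section{Theory of the $1$-Laplacian spectrum}
\label{sec:theory}

In this section we prove the two inclusions in \eqref{eq:sandwich}, and then an analogue of the second one for minimax values.

\subsection{Connection between $h_k$ and $\spec(\Delta_1)$}

The following translation into cuts is a standard use of the coarea formula.

\begin{lemma}\label{lm:cert}
Let $\mu>0$ and $\vec s\in[-1,1]^n$.
\begin{description}
\item(1) $\vec s$ is a $\mu$-certificate if and only if $\mu(D\vec s,\vec y)\le I(\vec y)$ for all $\vec y$. For a certificate, equality holds at $\vec y$ if and only if every set $\{i:y_i>t\}$ is tight.
\item(2) For $\vec x\in X$, the pair $(\mu,\vec x)$ is an eigenpair if and only if $\mu=I(\vec x)$ and $\sgn(\vec x)$ contains a $\mu$-certificate. Then each of $D_+$, $D_-$ is empty or an eigenset for $\mu$.
\end{description}
\end{lemma}

\begin{proof}
(1) If $s(V)=0$, then
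\[
I(\vec y)-\mu(D\vec s,\vec y)=\int_{\mathbb R}\Big(|\partial\{i:y_i>t\}|-\mu\,s(\{i:y_i>t\})\Big)\,dt .
\]
This gives the inequality and its equality case for a certificate. For the converse take $\vec y=\pm\vec 1_T$.

(2) Since $I$ is a seminorm, $\vec v\in\Delta_1\vec x$ means that $(\vec v,\vec y)\le I(\vec y)$ for all $\vec y$, with equality at $\vec x$. Also $(D\vec s,\vec x)=1$ for $\vec s\in\sgn(\vec x)$. So the equivalence follows from (1), and so does the tightness of $D_+$. For $D_-$, pass to $-\vec x$ and $-\vec s$.
\end{proof}

In particular, $\mu>0$ is an eigenvalue exactly when it has an eigenset.

\begin{theorem}\label{th:hk}
For every $k=1,\dots,n$, the constant $h_k$ is an eigenvalue of $\Delta_1$.
\end{theorem}

\begin{proof}
The constant vector gives $h_1=0$. Let $k\ge2$ and $\mu=h_k$, and put $g(T)=|\partial T|-\mu\vol(T)$. Among all families of $k$ disjoint nonempty sets with $g(S_i)\le0$ for each $i$, choose one that minimizes $\sum_ig(S_i)$. By the definition of $h_k$ some member, say $A=S_1$, has $g(A)=0$. By minimality,
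\begin{equation}\label{eq:inner}
|\partial T|\ge\mu\vol(T)\qquad\text{for all }T\subset A.
\end{equation}
We claim that also
\begin{equation}\label{eq:outer}
|\partial T|+\mu\vol(T\setminus A)\ge|\partial A|\qquad\text{for all }T\supset A.
\end{equation}
Suppose not. Let $T\supset A$ minimize the left side, and take $T$ minimal under inclusion among the minimizers. Then $|\partial T|<|\partial A|$, so $g(T)<0$. If $i\ge2$ and $S_i$ meets $T$, comparison with $T\setminus S_i\supset A$ gives
\[
|\partial(T\setminus S_i)|>|\partial T|+\mu\vol(T\cap S_i).
\]
By \eqref{eq:posi}, $|\partial(S_i\setminus T)|<|\partial S_i|-\mu\vol(T\cap S_i)$. Hence $g(S_i\setminus T)<g(S_i)\le0$, and in particular $S_i\setminus T\neq\emptyset$. The family $T,S_2\setminus T,\dots,S_k\setminus T$ is therefore admissible and has a smaller sum. This contradiction proves \eqref{eq:outer}.

For an arbitrary $T\subset V$, Eqs.~\eqref{eq:sub}, \eqref{eq:inner} and \eqref{eq:outer} yield
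\begin{equation}\label{eq:gale}
|\partial T|\ge|\partial(T\cap A)|+|\partial(T\cup A)|-|\partial A|\ge\mu\vol(T\cap A)-\mu\vol(T\setminus A).
\end{equation}
Give each edge of $G$ capacity $1$. Join a source to each $i\in A$, and each $i\notin A$ to a sink, with capacity $\mu d_i$. By \eqref{eq:gale} every cut of this network has capacity at least $\mu\vol(A)$, so a maximum flow saturates all arcs at the source. Write the net flow leaving $i$ along edges of $G$ as $\mu d_is_i$. Then $\vec s$ is a $\mu$-certificate equal to $1$ on $A$, and $A$ is an eigenset.
\end{proof}

\subsection{Eigenvalues between $h_k$ and $h_{k+1}$}
\label{sec:gap}

Fix $2\le k<n$ and an eigenvalue $\mu$ with $a:=h_k<\mu<b:=h_{k+1}$. Put
\begin{equation}\label{eq:par}
r=\frac\mu a,\qquad \Gamma=\frac ba,\qquad \rho=\frac a\mu,\qquad\beta=\frac b\mu,\qquad\omega=\frac{1+\rho}{1-\rho}.
\end{equation}
The inequality $\Gamma\le\Pl(r)$ reads $\beta\le\omega$, and it implies all three bounds of Table~\ref{tab:main}. So we study the case $\beta>\omega$.

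Choose disjoint nonempty sets $S_1,\dots,S_k$ of ratio at most $a$. Call a set $T$ {\sl light} if $|\partial T|<b\vol(T)$. Light sets are nonempty, and there are no $k+1$ disjoint light sets. For an eigenset $A$ for $\mu$, let $U(A)$ be the union of those $S_i$ for which $S_i\cap A$ is light, and let $W(A)$ be the union of the other $S_i$. Each of these two unions $T$ satisfies $|\partial T|\le a\vol(T)$.

\begin{lemma}\label{lm:cluster}
Assume $\beta>\omega$, and let $A$ be an eigenset for $\mu$.
\begin{description}
\item(1) $U(A)$ and $W(A)$ are nonempty.
\item(2) If $U(A)\subset S\subset W(A)^c$, then $b\vol(A\sd S)\le|\partial A|+|\partial S|$.
\item(3) If $A'$ is an eigenset for $\mu$ disjoint from $A$, then $U(A')\subset W(A)$.
\end{description}
\end{lemma}

\begin{proof}
A certificate equal to $1$ on $A$ gives
\[
|\partial(A\setminus S_i)|\ge|\partial A|-\mu\vol(S_i\cap A),\qquad
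|\partial(A\cup S_i)|\ge|\partial A|-\mu\vol(S_i\setminus A).
\]
Insert these in \eqref{eq:posi} and \eqref{eq:sub}, respectively, and add. Since $\beta>\omega>1+2\rho$,
\[
|\partial(S_i\setminus A)|+|\partial(S_i\cap A)|\le2|\partial S_i|+\mu\vol(S_i)\le(2a+\mu)\vol(S_i)<b\vol(S_i).
\]
So $S_i\cap A$ or $S_i\setminus A$ is light. Put $L_i=S_i\cap A$ if $S_i\subset U(A)$, and $L_i=S_i\setminus A$ otherwise. These are $k$ disjoint light sets, hence every light set meets one of them.

Both $A$ and $A^c$ have ratio at most $\mu$, so they are light. This proves (1). In (2), each $L_i$ lies in $A\cap S$ or in $A^c\cap S^c$. Thus neither $A\setminus S$ nor $S\setminus A$ is light, and \eqref{eq:posi} gives the claim. If (3) failed, some $S_i$ would contain two disjoint light sets. Together with the other $S_j$ they would make $k+1$.
\end{proof}

For an eigenset $A$ and a set $S$, we use the normalized quantities
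\begin{equation}\label{eq:norm}
\xi=\frac{\vol(A\setminus S)}{\vol(A)},\qquad
\eta=\frac{\vol(S\setminus A)}{\vol(A)},\qquad
\sigma=\frac{|\partial S|}{\mu\vol(A)}.
\end{equation}

\begin{lemma}\label{lm:num}
Assume $\beta>\omega$. Let $A$ be an eigenset for $\mu$, and let $U(A)\subset S\subset W(A)^c$ with $|\partial S|\le a\vol(S)$. Then
\[
\beta(\xi+\eta)\le1+\sigma,\qquad \sigma>\rho,\qquad \beta\le\frac{1+3\rho}{1-\rho},\qquad \xi\le\frac{1-\rho}2 .
\]
\end{lemma}

\begin{proof}
The first inequality is Lemma~\ref{lm:cluster}(2). The certificate of $A$ and the hypothesis on $S$ give
\begin{equation}\label{eq:sigma}
1-\xi-\eta\le\sigma\le\rho(1-\xi+\eta).
\end{equation}
If $\sigma\le\rho$, then $\beta(1-\rho)\le\beta(\xi+\eta)\le1+\rho$, contrary to $\beta>\omega$. So $\sigma>\rho$.

Eq.~\eqref{eq:sigma} implies $\eta\ge(1-\xi)/\omega$. Its right half and the first inequality imply $(\beta+\rho)\xi+(\beta-\rho)\eta\le1+\rho$. Therefore
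\begin{equation}\label{eq:convex}
(\beta+\rho)\,\xi+\frac{\beta-\rho}{\omega}\,(1-\xi)\le1+\rho .
\end{equation}
The left side is a convex combination of two numbers, the first of which exceeds $1+\rho$. Hence $\beta\le\rho+\omega(1+\rho)=(1+3\rho)/(1-\rho)$. Finally, \eqref{eq:convex} stays true when $\beta$ is lowered to $\omega$. It then reads $\frac{4\rho}{1-\rho^2}\,\xi\le\frac{2\rho}{1+\rho}$, which is the last inequality.
\end{proof}

\begin{theorem}\label{th:eig}
If $\mu$ is an eigenvalue with $h_k<\mu<h_{k+1}$, then $k\ge2$ and $\Gamma\le\Pe(r)$. Equivalently,
\begin{equation}\label{eq:main}
(\mu-h_k)(h_{k+1}-\mu)\le4h_k\,\mu .
\end{equation}
Consequently, every eigenvalue lies in $[h_j/3,3h_j]$ for some $j$.
\end{theorem}

\begin{proof}
Let $A$ be an eigenset for $\mu$. The pair $A,A^c$ shows that $h_2\le\mu$, so $k\ge2$. The bound $\beta\le(1+3\rho)/(1-\rho)$ is trivial if $\beta\le\omega$. Otherwise it follows from Lemma~\ref{lm:num} with $S=U(A)$. Multiplying by $r$ gives $\Gamma\le\Pe(r)$. If $r>3$, then $h_{k+1}/\mu\le(r+3)/(r-1)<3$. As all eigenvalues lie in $[h_1,h_n]$, the last assertion follows.
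\end{proof}

\subsection{Minimax values}

Consider the minimax values of Dr\'abek--Robinson type \cite{DR},
\[
c_k^+=\inf\Big\{\max_{\theta\in\mathbb S^{k-1}}I(\psi(\theta)):\ \psi:\mathbb S^{k-1}\to X\text{ odd and continuous}\Big\},\qquad k=1,\dots,n.
\]
They satisfy $0=c_1^+\le\dots\le c_n^+=1$, and each is a critical value of $F$ in the sense of Clarke; see \cite[Section~1]{Zhang}.

\begin{theorem}\label{th:minimax}
If $\mu$ is an eigenvalue with $c_k^+<\mu<c_{k+1}^+$, then
\[
(\mu-c_k^+)(c_{k+1}^+-\mu)\le4c_k^+\mu .
\]
Consequently, every eigenvalue is within a factor $3$ of a Clarke critical value of $F$.
\end{theorem}

\begin{proof}
Let $\vec u$ be an eigenvector for $\mu$, with certificate $\vec s\in\sgn(\vec u)$. Take any $\rho$ with $c_k^+/\mu<\rho<1$, and an odd continuous $\psi:\mathbb S^{k-1}\to X$ with $I\circ\psi\le\rho\mu$. To a point $(p\theta,q)\in\mathbb S^k$, with $p\ge0$ and $\theta\in\mathbb S^{k-1}$, assign $\vec y=p\,\psi(\theta)+q\vec u$. This map is odd and continuous. Lemma~\ref{lm:cert} gives $|(D\vec s,\psi(\theta))|\le\rho$, so
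\[
\|\vec y\|_{1,d}\ge p-|q|,\qquad \|\vec y\|_{1,d}\ge|(D\vec s,\vec y)|\ge|q|-\rho p .
\]
Adding these with weights $\frac{2\rho}{1-\rho}$ and $\frac{1+\rho}{1-\rho}$, we get
\[
\frac{1+3\rho}{1-\rho}\,\|\vec y\|_{1,d}\ge\rho p+|q|\ge\frac{I(\vec y)}{\mu}.
\]
The middle term is positive, so $\vec y\ne0$ and we may normalize it. Thus $c_{k+1}^+\le\mu(1+3\rho)/(1-\rho)$. Let $\rho$ decrease to $c_k^+/\mu$, and conclude as in Theorem~\ref{th:eig}.
\end{proof}

\begin{remark}\label{rm:genus}
The values $c_k$ in \cite{Chang,CSZ} are defined by the Krasnoselskii genus. Since $c_2=h_2$ and $c_3\le h_3$ \cite{CSZ2}, Theorem~\ref{th:eig} gives $(\mu-c_2)(c_3-\mu)\le4c_2\mu$ for every eigenvalue $\mu\in(c_2,c_3)$. We do not prove this for the later gaps of that sequence. The proof of Theorem~\ref{th:minimax} does not apply to them, because a suspension need not raise the genus.
\end{remark}

\section{Bounds for cell descent algorithms}
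\label{sec:alg}

We recall one step of the methods in \cite{CSZ}. Given a cell in $\pi$, they find a minimizer $\vec x$ of $I$ on its closure and set $\lambda=I(\vec x)$ and $\vec v=D\vec s^{\vec x}$. They then solve
\[
\text{CD1:}\ \min_{\|\vec y\|_2\le1}I(\vec y)-\lambda(\vec v,\vec y),\qquad
\text{CD2:}\ \min_{\vec y}\ I(\vec y)-\lambda(\vec v,\vec y)+\frac{\lambda}{2c}\|\vec y-\vec x\|_2^2,
\]
where $c>0$ is a parameter. The next cell has the sign pattern of $\vec y-\alpha\vec1$, with $\alpha\in\median(\vec y)$. All these problems are assumed to be solved exactly.

\begin{lemma}\label{lm:stop}
If $\vec x$ is stationary, both inner problems have minimum $0$. Otherwise, the minimum of $I$ on the next closed cell is less than $I(\vec x)$.
\end{lemma}

\begin{proof}
The first assertion follows from Lemma~\ref{lm:cert}(1). If $\vec x$ is not stationary, some $\vec y_0$ has $I(\vec y_0)<\lambda(\vec v,\vec y_0)$. Testing with $t\vec y_0$ for CD1, or with $\vec x+t\vec y_0$ for CD2, where $t>0$ is small, shows that the minimum is negative. So the minimizer satisfies
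\[
I(\vec y-\alpha\vec1)<\lambda(\vec v,\vec y)=\lambda(\vec v,\vec y-\alpha\vec 1)\le\lambda\|\vec y-\alpha\vec1\|_{1,d}.\qedhere
\]
\end{proof}

Algorithm~1 of \cite{CSZ} exits when the value rises or when a cell recurs up to sign. By Lemma~\ref{lm:stop}, neither can happen before a stationary point is reached, and one is reached after finitely many cells. We stop the methods there, so their stopping values are the values of stationary points. Continuing from a nonconstant minimizer of the inner problem would never raise the value.

Local minimizers satisfy a stronger condition.

\begin{lemma}\label{lm:loc}
Let $\vec x$ be a local minimizer of $I$ on $\pi$, and let $\mu=I(\vec x)$. Then every $\vec s\in\sgn(\vec x)$ with $s(V)=0$ is a $\mu$-certificate. In particular, $\vec x$ is stationary.
\end{lemma}

\begin{proof}
Suppose $I(\vec y)<\mu(D\vec s,\vec y)$ for some $\vec y$. The endpoints of the median interval are monotone in the vector and commute with adding constants, so they are continuous. Hence there are $\alpha_t\in\median(\vec x+t\vec y)$ with $\alpha_t\to0$ as $t\to0^+$. The vector $\vec w_t=\vec x+t\vec y-\alpha_t\vec1$ satisfies
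\[
I(\vec w_t)\le\mu+tI(\vec y)<\mu(D\vec s,\vec w_t)\le\mu\|\vec w_t\|_{1,d}.
\]
So the points $\vec w_t/\|\vec w_t\|_{1,d}\in\pi$ tend to $\vec x$ and have values below $\mu$, a contradiction.
\end{proof}

\begin{theorem}\label{th:cd}
Let $\vec x\in\pi$ and $\mu=I(\vec x)$, with $h_k<\mu<h_{k+1}$. Put $r=\mu/h_k$ and $\Gamma=h_{k+1}/h_k$.
\begin{description}
\item(1) If $\vec x$ is stationary, then $\Gamma\le\Pc(r)$.
\item(2) If $\vec x$ is a local minimizer of $I$ on $\pi$, then $\Gamma\le\Pl(r)$.
\end{description}
In both cases $\mu$ is within a factor $1+\sqrt2$ of $h_k$ or of $h_{k+1}$.
\end{theorem}

\begin{proof}
In both cases $(\mu,\vec x)$ is an eigenpair. We use the notations of Section~\ref{sec:gap} and may assume $\beta>\omega$. Replacing $\vec x$ by $-\vec x$ if necessary, we also assume $\delta_+\ge\delta_-$. Then $A=D_+$ is an eigenset. Put $A'=D_-$.

Let $S$ be whichever of $U(A)$ and $W(A)^c$ has the smaller boundary. Since $U(A)\subset S$ and $W(A)\subset S^c$,
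\begin{equation}\label{eq:two}
|\partial S|\le a\min\{\vol(S),\vol(S^c)\}.
\end{equation}
Define $\xi,\eta,\sigma$ by \eqref{eq:norm}. By Lemma~\ref{lm:num}, $\sigma=\rho(1+\tau)$ with $\tau>0$. So \eqref{eq:two} says
\begin{equation}\label{eq:big}
\min\{\vol(S),\vol(S^c)\}\ge(1+\tau)\vol(A).
\end{equation}
Moreover,
\begin{equation}\label{eq:leak}
\vol(A\setminus S)\le\frac{1-\rho}2\vol(A),\qquad \vol(A'\cap S)\le\frac{1-\rho}2\vol(A').
\end{equation}
The first bound is in Lemma~\ref{lm:num}, and the second is trivial if $A'=\emptyset$. Otherwise $A'$ is an eigenset, and $U(A')\subset W(A)\subset S^c$ by Lemma~\ref{lm:cluster}(3). Thus $A'\cap S\subset A'\setminus U(A')$, and we apply Lemma~\ref{lm:num} to the pair $A'$, $U(A')$.

(1) Let $\vec s=\vec s^{\vec x}$. On $A^c$ we have $-\vec s=\theta\vec1_{A^c}+(1-\theta)\vec1_{A'}$ for some $\theta\in[0,1]$, and $\theta\vol(A^c)+(1-\theta)\vol(A')=\vol(A)$. Hence
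\[
\kappa:=-\frac{s(S\setminus A)}{\vol(A)}
\]
is a weighted average of $\vol(S\setminus A)/\vol(A^c)$ and $\vol(A'\cap S)/\vol(A')$. The second term is absent if $A'=\emptyset$. By \eqref{eq:big}, $\vol(A^c)\ge(1+2\tau)\vol(A)$ and $\eta-\xi\ge\tau$. Together with \eqref{eq:leak}, and with \eqref{eq:cert} applied to $S$, this gives
\[
\kappa\le\max\Big\{\frac{\eta}{1+2\tau},\ \frac{1-\rho}2\Big\},\qquad \xi\ge1-\rho-\rho\tau-\kappa .
\]
If $\kappa\le(1-\rho)/2$, then
\[
\xi+\eta\ge2\xi+\tau\ge1-\rho+(1-2\rho)\tau .
\]
If $\kappa>(1-\rho)/2$, then $\eta\ge(1+2\tau)\kappa$, and again
\[
\xi+\eta\ge1-\rho-\rho\tau+2\kappa\tau\ge1-\rho+(1-2\rho)\tau .
\]
Also $\xi+\eta\ge\tau$. The first inequality of Lemma~\ref{lm:num} now yields
\[
\beta\le\frac{1+\rho+\rho\tau}{\max\{\tau,\ 1-\rho+(1-2\rho)\tau\}} .
\]
The two terms in the maximum agree at $\tau_*=(1-\rho)/(2\rho)$. As a function of $\tau$, the right side is monotone on $[0,\tau_*]$ and decreasing on $[\tau_*,\infty)$. Its values at $0$ and $\tau_*$ are $\omega$ and $\rho(3+\rho)/(1-\rho)$. So $\beta$ is at most the larger of these, which means $\Gamma\le\Pc(r)$.

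(2) Choose $\vec s\in\sgn(\vec x)$ with $s(V)=0$ so that $s(S)$ is as large as possible. It is a $\mu$-certificate by Lemma~\ref{lm:loc}. Either $\vec s=1$ on $D_0\cap S$ or $\vec s=-1$ on $D_0\setminus S$, since otherwise $s(S)$ could be increased. In the first case, \eqref{eq:two}, \eqref{eq:leak} and $\vol(A')\le\vol(A)$ give
\[
\rho\vol(S)\ge s(S)=\vol(S)-2\vol(A'\cap S)\ge\vol(S)-(1-\rho)\vol(A),
\]
so $\vol(S)\le\vol(A)$. In the second case,
\[
\rho\vol(S^c)\ge-s(S^c)=\vol(S^c)-2\vol(A\setminus S)\ge\vol(S^c)-(1-\rho)\vol(A),
\]
so $\vol(S^c)\le\vol(A)$. Both contradict \eqref{eq:big}. Hence $\beta\le\omega$, that is, $\Gamma\le\Pl(r)$.

Finally, if $r>1+\sqrt2$, then $r(r+1)>3r+1$. In both cases we get $\Gamma/r\le(r+1)/(r-1)<1+\sqrt2$.
\end{proof}

We now take $k=2$. On $(1,\infty)$ the function $\Pl$ has minimum $3+2\sqrt2$, attained at $1+\sqrt2$. For $\Gamma>3+2\sqrt2$, the equation $\Pl(r)=\Gamma$ has the roots
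\[
r_\pm=\frac{\Gamma-1\pm\sqrt{\Gamma^2-6\Gamma+1}}{2},\qquad 1<r_-<1+\sqrt2<r_+<\Gamma .
\]
As $\Gamma\to\infty$, we have $r_-=1+2/\Gamma+O(1/\Gamma^2)$ and $r_+=\Gamma-2+O(1/\Gamma)$.

\begin{theorem}\label{th:approx}
Let $n\ge3$, and assume $h_3\ge\Gamma h(G)$ for some $\Gamma>3+2\sqrt2$.
\begin{description}
\item(1) If the initial cell contains a point with $I<r_+h(G)$, then CD1 and CD2 stop at a value of at most $\dfrac{\Gamma+1}{\Gamma-3}\,h(G)$.
\item(2) A local minimizer of $I$ on $\pi$ with $I<r_+h(G)$ has $I\le r_-h(G)$.
\end{description}
\end{theorem}

\begin{proof}
Let the value in question be $rh(G)$. We may assume $1<r<r_+$, so Theorem~\ref{th:cd} applies with $k=2$. In this range $\Gamma\le\Pl(r)$ forces $r\le r_-$, which proves (2). For (1), if $r\ge1+\sqrt2$ then $\Pc(r)=\Pl(r)<\Gamma$, which is impossible. So $r<1+\sqrt2$ and $\Gamma(r-1)\le3r+1$.
\end{proof}

By Lemma~\ref{lm:cert}, the stopping value is the Cheeger ratio of the cut given by $D_+$ or $D_-$. Thus Theorem~\ref{th:approx}(1) bounds the quality of the cut that is returned.

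\section{Extremal graphs}
\label{sec:ex}

We design the examples as small weighted graphs and then convert them into simple graphs. A {\sl model} is a connected graph $H$ with at least two vertices, positive rational edge weights $w_{pq}$ and positive rational vertex masses $\nu_p$. Ratios, the constants $h_j(H)$, certificates and tight sets are defined as before, with weights in place of edge counts and masses in place of degrees.

To verify that $\vec s$ with $|s_p|\le1$ is a $\mu$-certificate, it suffices to give a flow, bounded by the weights, whose net outflow at each $p$ is $\mu\nu_ps_p$. A set is then tight exactly when all its boundary edges are saturated outwards.

\begin{lemma}\label{lm:real}
Let $H$ be a model. There are arbitrarily small $\varepsilon>0$ and connected simple graphs $G$, partitioned into blocks $B_p$ indexed by the vertices of $H$, with the following properties.
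\begin{description}
\item(1) The volumes of the blocks are proportional to the masses. A union of blocks has $\varepsilon$ times the ratio of the corresponding set in $H$.
\item(2) $h_j(G)=\varepsilon h_j(H)$ for all $j$ up to the order of $H$.
\item(3) If $\varepsilon\mu<1/4$, a $\mu$-certificate of $H$, extended as a constant on each block, is an $\varepsilon\mu$-certificate of $G$.
\item(4) If $\lambda<1/4$, every tight set of a $\lambda$-certificate of $G$ is a union of blocks.
\end{description}
\end{lemma}

\begin{proof}
Rescale the weights to even integers, and then rescale the masses to very large even integers. Let $\varepsilon$ be the factor by which this multiplies all ratios. We take the masses so large that all rescaled ratios are below $1/4$.

Let $B_p$ have $(\nu_p-\sum_qw_{pq})/2$ edges, and obtain it from a complete graph on $n_p$ vertices by deleting some edges of a Hamiltonian path. Every large number of edges is possible, and we may assume $n_p\ge\max\{12,\sum_qw_{pq}\}$. Join $B_p$ to $B_q$ by $w_{pq}$ edges, so that all the joining edges form a matching. Then $\vol(B_p)=\nu_p$, which gives (1). The degrees in $B_p$ are at most $n_p$.

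For $T\subset V$, let $\overline T$ be the union of the blocks that have more than half of their vertices in $T$. The set $T\sd\overline T$ has $t_p\le n_p/2$ vertices in $B_p$. So $\partial T$ has at least $t_p(n_p/2-2)$ edges inside $B_p$, and it misses at most $\sum_pt_p$ edges of $\partial\overline T$. Since $n_p/2-3\ge n_p/4$,
\begin{equation}\label{eq:round}
|\partial T|\ge|\partial\overline T|+\tfrac14\vol(T\sd\overline T).
\end{equation}
Hence, if $T$ has ratio at most $\lambda<1/4$, then $\overline T$ is nonempty and has ratio at most $\lambda$. Disjoint sets $T$ have disjoint sets $\overline T$, and (2) follows. Assertions (3) and (4) follow from \eqref{eq:round} and the bound $|s(T)-s(\overline T)|\le\vol(T\sd\overline T)$.
\end{proof}

In both examples, $0<a<\mu<b$ are rational, $k\ge2$, $\ell=k-1$, and $i$ runs over $1,\dots,\ell$. The numbers $r,\Gamma,\rho,\omega$ are given by \eqref{eq:par}.

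\begin{example}\label{ex:star}
Put $m=(\mu+a)/(b-a)=(r+1)/(\Gamma-1)$. Let $H$ be the star with centre $q$ and leaves $p,q_1,\dots,q_\ell$, with
\[
\nu_p=1,\quad \nu_q=m,\quad \nu_{q_i}=\frac{1+m}{\ell},\qquad w_{pq}=\mu,\quad w_{qq_i}=\frac{a(1+m)}{\ell}.
\]
The sets $\{p,q\}$ and $\{q_i\}$ have ratio $a$, the set $\{p\}$ has ratio $\mu$, and $\{q\}$ has ratio $b$. As there are $k+1$ vertices, $h_{k+1}(H)=b$. Among $k$ disjoint sets of ratio less than $b$, each contains exactly one leaf, so one of them is $\{p\}$ or $\{p,q\}$. Hence $h_k(H)=a$.

We give two $\mu$-certificates with $s_p=1$. In both, the flow from $p$ to $q$ is $\mu$.
\begin{description}
\item(a) Let $s_q=-1$ and $s_{q_i}=(m-1)/(m+1)$. The flow from $q$ to $q_i$ is $\mu(1-m)/\ell$. It respects the weight if $1/\omega\le m\le\omega$. The upper bound holds because $b>\mu$, and the lower bound is equivalent to $\Gamma\le\Pe(r)$.
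\item(b) Let $s_q=s_{q_i}=-1/(1+2m)$. The flow from $q$ to $q_i$ is $\frac{\mu(1+m)}{\ell(1+2m)}$. It respects the weight if $r\le1+2m$, that is, if $\Gamma\le(3r+1)/(r-1)$.
\end{description}
\end{example}

\begin{example}\label{ex:book}
Assume $\Gamma\le\Pl(r)$, that is, $b\le\omega\mu$. Put
\[
m_0=\frac{\mu+a}{2b},\qquad m=\min\{m_0,1-m_0\},\qquad \zeta=b(m_0-m)\ge0 .
\]
Since $(1-\rho)/2\le m_0<(1+\rho)/2$, we have $\mu m\ge(\mu-a)/2$, with strict inequality if $\Gamma<\Pl(r)$. Also $a-\zeta=bm-(\mu-a)/2>0$. Let $H$ have the $2k$ vertices $p,q,p_i,q_i$, with
\begin{gather*}
\nu_p=1-m,\quad\nu_q=m,\quad\nu_{p_i}=\frac m\ell,\quad\nu_{q_i}=\frac{1-m}\ell,\\
w_{pq}=\frac{\mu-\zeta}2,\quad w_{p_iq_i}=\frac{\mu-\zeta}{2\ell},\quad w_{pp_i}=w_{qq_i}=\frac{a-\zeta}{2\ell},\quad w_{pq_i}=\frac\zeta\ell .
\end{gather*}
The edges $pq_i$ are omitted if $\zeta=0$.

The vertices $q,p_1,\dots,p_\ell$ are pairwise nonadjacent and each has ratio $b$, so every nonempty set of them has ratio $b$. The other $k$ vertices $p,q_1,\dots,q_\ell$ have ratio $bm_0/(1-m)\le b$. It follows that $h_{k+1}(H)=b$.

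The $k$ sets $\{p,q\}$ and $\{p_i,q_i\}$ have ratio $a$. Conversely, among $k$ disjoint sets of ratio less than $b$, each contains exactly one of $p,q_1,\dots,q_\ell$. The paths $pq_i$, $pp_iq_i$ and $pqq_i$ can carry $a/\ell$ units from $p$ to every $q_i$ simultaneously. So the set containing $p$ has boundary at least $a$, and the set containing $q_i$ has boundary at least $a/\ell$. The boundaries add up to at least $2a$ and the total mass is $2$. Hence $h_k(H)=a$.

The set $A=\{p,p_1,\dots,p_\ell\}$ has half of the mass and ratio $\mu$. Saturate all edges from $A$ to $A^c$, and send $f/\ell$ from $p$ to $p_i$ and from $q$ to $q_i$, where $f=(\mu-\zeta)/2-\mu m$. The net outflow at a vertex is $\mu$ times its mass on $A$, and $-\mu$ times its mass on $A^c$. Moreover,
\[
\frac{a-\zeta}2-f=\mu m-\frac{\mu-a}2\ge0,\qquad \frac{a-\zeta}2+f=(b-\mu)m>0 .
\]
Thus $\vec1_A-\vec1_{A^c}$ is a $\mu$-certificate. If $\Gamma<\Pl(r)$, the edges $pp_i$ and $qq_i$ are not saturated, so the only tight sets are $\emptyset$, $A$ and the whole vertex set.
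\end{example}

\begin{theorem}\label{th:sharp}
Let $k\ge2$, and let $1<r<\Gamma$ be rational. In each of the following cases there is a connected simple graph with $h_{k+1}=\Gamma h_k$ in which $rh_k$ is
\begin{description}
\item(1) an eigenvalue of $\Delta_1$, if $\Gamma\le\Pe(r)$;
\item(2) the value of a stationary point, if $\Gamma\le\Pc(r)$;
\item(3) the value of a local minimizer of $I$ on $\pi$, if $\Gamma\le\Pl(r)$.
\end{description}
In particular, the factors $3$ and $1+\sqrt2$ in Theorems~\ref{th:eig} and~\ref{th:cd} are optimal.
\end{theorem}

\begin{proof}
Take $(a,\mu,b)=(1,r,\Gamma)$ and apply Lemma~\ref{lm:real} with $\varepsilon\mu<1/4$. In Example~\ref{ex:star}(a) the block $B_p$ is an eigenset, which proves (1).

In Example~\ref{ex:book}, let $A$ also denote the corresponding union of blocks, and let $\vec s=\vec1_A-\vec1_{A^c}$. The cell with sign pattern $\vec s$ is open in $X$ and lies in $\pi$. On it, $I(\vec y)\ge\varepsilon\mu(D\vec s,\vec y)=\varepsilon\mu$, with equality at $\vec s/\delta$. This proves (3), and also (2) when $\Gamma\le\Pl(r)$.

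In the remaining case of (2) we have $\Gamma\le(3r+1)/(r-1)$. The certificate of Example~\ref{ex:star}(b) is then $\vec s^{\vec x}$ for $\vec x=\vec1_{B_p}/\vol(B_p)\in\pi$.

For the factors, take $(r,\Gamma)=(3,9)$ in (1). In (3), take $\Gamma=\Pl(r)$ with rational $r\to1+\sqrt2$.
\end{proof}

Eigenvalues and Cheeger constants are ratios of sets, hence rational. So Theorems~\ref{th:eig}, \ref{th:cd} and~\ref{th:sharp} determine the three sets of pairs $(r,\Gamma)$ exactly.

\begin{remark}
The pair $(r,\Gamma)=(2,7)$ satisfies $\Pl(r)<\Gamma=\Pc(r)$. So CD1 and CD2 can stop at a value that is not the value of any local minimizer on $\pi$. A lack of local optimality for IP, in a discrete sense, was observed in \cite{SY}.
\end{remark}

Example~\ref{ex:book} also limits other strategies for choosing the next cell. A {\sl neighbouring rule} is any version of cell descent in which the next cell lies in $\pi$ and its closure contains the current minimizer. Call a set $A$ with $\vol(A)=\delta/2$ a {\sl trap of height $\mu$} if $\vec1_A-\vec1_{A^c}$ is a $\mu$-certificate whose tight sets are exactly $\emptyset$, $A$ and $V$. Put
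\[
\Lambda_A=\Big\{\frac{t\vec1_A-(1-t)\vec1_{A^c}}{\vol(A)}:0\le t\le1\Big\}\subset\pi .
\]

\begin{lemma}\label{lm:trap}
Let $A$ be a trap of height $\mu$. If the closure of a cell in $\pi$ meets $\Lambda_A$, then the minimum of $I$ on this closure is $\mu$, and all minimizers lie in $\Lambda_A$. Hence CD1, CD2 and every neighbouring rule, started from such a cell, stay at the value $\mu$.
\end{lemma}

\begin{proof}
The cell is positive on all of $A$ or negative on all of $A^c$. Since it lies in $\pi$ and $\vol(A)=\delta/2$, every $\vec y$ in its closure is nonnegative on $A$ and nonpositive on $A^c$. By Lemma~\ref{lm:cert}(1), $I(\vec y)\ge\mu$. Equality holds exactly when each set $\{i:y_i>t\}$ is $\emptyset$, $A$ or $V$, that is, when $\vec y\in\Lambda_A$. The claim for neighbouring rules follows by induction. Finally, $\vec s^{\vec y}=\vec1_A-\vec1_{A^c}$ for every $\vec y\in\Lambda_A$, so these points are stationary.
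\end{proof}

\begin{theorem}\label{th:lower}
Let $\Gamma>1$ be rational.
\begin{description}
\item(1) If $\Gamma>3+2\sqrt2$, there are a connected simple graph with $h_3=\Gamma h(G)$ and an initial cell as in Theorem~\ref{th:approx}(1), from which CD1 and CD2 stop at exactly $\frac{\Gamma+1}{\Gamma-3}h(G)$.
\item(2) Let $r\in(1,\Gamma)$ be rational, and assume $r\notin[r_-,r_+]$ if $\Gamma>3+2\sqrt2$. Then some connected simple graph with $h_3=\Gamma h(G)$ has a trap of height $rh(G)$.
\end{description}
\end{theorem}

\begin{proof}
(1) Use Example~\ref{ex:star}(b) and Lemma~\ref{lm:real}, with $k=2$ and $r=(\Gamma+1)/(\Gamma-3)$. Note that $r<1+\sqrt2<r_+$. Start from the cell of the stationary point $\vec x=\vec1_{B_p}/\vol(B_p)$. By Lemma~\ref{lm:cert}(1) and Lemma~\ref{lm:real}(4), $\vec x$ is the only minimizer on the closure of this cell, so both methods stop there.

(2) The hypothesis says $\Gamma<\Pl(r)$. Apply Lemma~\ref{lm:real} to Example~\ref{ex:book} with $k=2$.
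\end{proof}

In summary, the ratio in Theorem~\ref{th:approx}(1) is attained, and the threshold $r_+$ cannot be raised. Under the hypotheses of that theorem, no neighbouring rule can guarantee a ratio below $r_-$. For $\Gamma<3+2\sqrt2$, no such rule can guarantee any progress from an initial cell whose minimum lies between $h_2$ and $h_3$.

\section{Conclusions and discussions}
\label{sec:con}

The spectrum of the $1$-Laplacian of a connected graph contains the multi-way Cheeger constants and stays within a factor $3$ of them. Inside a gap $(h_k,h_{k+1})$, the possible positions of eigenvalues, stopping values of cell descent and local minimum values form three different regions, and none of them depends on $k$. For $k=2$ this shows exactly how far the convergence theorem of \cite{CSZ} can be improved, for initial values below $h_3$, in terms of the ratio $h_3/h_2$.

Two questions remain. The first is whether \eqref{eq:main} holds for the genus values $c_k$ with $k\ge3$; see Remark~\ref{rm:genus}. The second concerns the choice of subgradient. For large $\Gamma$, the worst relative error in Theorem~\ref{th:approx} is about $4/\Gamma$ for CD1 and CD2, and about $2/\Gamma$ for local minimizers. We have not determined whether an efficient neighbouring rule attains the ratio $r_-$. Our lower bounds do not cover methods that restart or jump to arbitrary cells.

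\section*{Appendix A: An example}

The appendix of \cite{CSZ} gives an eigenvector that is not a Clarke critical point, and an eigenvalue need not be a Clarke critical value \cite{Zhang}. Here we give an eigenvalue $\mu$ such that $F$ has no Clarke critical value in $(\mu/3,3\mu)$. So the factor $3$ in Theorem~\ref{th:minimax} is optimal.

\begin{lemma}\label{lm:clarke}
Let $\vec x\in X$ be a Clarke critical point of $F$, and let $\lambda=I(\vec x)$. Then there are $\vec s\in\sgn(\vec x)$ and $z_{ij}=-z_{ji}\in\sgn(x_i-x_j)$ such that
\[
\sum_{j\sim i}z_{ij}=\lambda d_is_i\quad\text{for all }i,\qquad z_{ij}\ge s_i-s_j-1\quad\text{whenever }i\sim j.
\]
\end{lemma}

\begin{proof}
By \cite[Theorem~2.5.1]{Clarke}, the Clarke subdifferential at $\vec x$ is the convex hull of the limits of $\nabla F(\vec y)$ as $\vec y\to\vec x$ outside any given null set. So we may assume that $\vec y$ has distinct nonzero coordinates. Then
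\[
\|\vec y\|_{1,d}\,\frac{\partial F}{\partial y_i}=\sum_{j\sim i}z_{ij}-F(\vec y)d_is_i,\qquad z_{ij}=\sign(y_i-y_j),\quad s_i=\sign(y_i).
\]
If $s_i=1$ and $s_j=-1$, then $z_{ij}=1$. In all other cases $s_i-s_j-1\le-1$. Thus $z_{ij}\ge s_i-s_j-1$. This inequality and the sign conditions at $\vec x$ are preserved under limits and convex combinations.
\end{proof}

Let $M$ be a large odd integer. Take two blocks $P$ and $Q$ as in Lemma~\ref{lm:real}, with $M-1$ and $(M-3)/2$ edges, and a star $C$ with centre $o$ and $2M$ leaves. Add two edges between $P$ and $Q$ and one edge $qo$ with $q\in Q$, these three forming a matching. Then
\[
\vol(P)=2M,\qquad\vol(Q)=M,\qquad\vol(C)=4M+1 .
\]
Eq.~\eqref{eq:round} still holds if we put $C$ in $\overline T$ exactly when $o\in T$, because each leaf separated from $o$ has volume $1$ and adds one boundary edge. So assertions (3) and (4) of Lemma~\ref{lm:real} apply.

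Let $\mu=1/M$. The vector equal to $1$, $-1$ and $-M/(4M+1)$ on $P$, $Q$ and $C$ satisfies \eqref{eq:cert} on unions of blocks. Hence it is a $\mu$-certificate, and $P$ is an eigenset for $\mu$. Conversely, an eigenset for an eigenvalue below $1/4$ is a union of blocks of volume at most $\delta/2$. So it is $P\cup Q$, $P$ or $Q$, with ratio $\mu/3$, $\mu$ or $3\mu$. Therefore $\mu$ is the only eigenvalue in $(\mu/3,3\mu)$. Its only eigenvectors are $\pm\vec1_P/\vol(P)$, since the level sets of an eigenvector are tight.

By Lemma~\ref{lm:clarke}, Clarke critical points in $X$ are eigenvectors. It remains to exclude $\vec x=\vec1_P/\vol(P)$. Suppose $\vec s$ and $z_{ij}$ are as in that lemma. Summing the equations over $Q$ gives
\[
-2+z_{qo}=\mu\,s(Q)\ge-1 ,
\]
so $z_{qo}=1$ and $\vec s=-1$ on $Q$. Now $-1=z_{oq}\ge s_o-s_q-1=s_o$, whence $s_o=-1$. At a leaf $l$ we have $\mu s_l=z_{lo}\ge s_l-s_o-1=s_l$, whence $s_l\le0$. Summing the equations over $C$, we obtain
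\[
-1=z_{oq}=\mu\,s(C)\le-\mu d_o=-\frac{2M+1}{M},
\]
which is false. So $F$ has no Clarke critical value in $(\mu/3,3\mu)$.

\end{document}
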